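\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}

\title{On the utility bounds of quantum neural networks: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the utility bounds of Du, Hsieh, Liu, You and Tao for a quantum neural network (QNN) trained with noisy gates and finitely many measurements. First, we derive the excess risk bound from a deterministic contraction of each parameter. This uses no smoothness, no Polyak--\L{}ojasiewicz condition and no probability, and it removes the noise terms from the bound. Second, we derive the stationarity bound from one Lipschitz estimate, which replaces the computation of the moments of the estimated gradient. Both bounds are stronger than the original ones. Last, we show by examples that the original statement needs two corrections, to its smoothness constant and to the iterate at which stationarity is measured.
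\end{abstract}

\section{Introduction}
A QNN encodes its input into a quantum state, applies a trainable circuit, and passes measurement outcomes to a classical optimizer. On a noisy device, the gradient that this optimizer receives is biased by gate errors and fluctuates because measurements are finite. The main theorem of Du et al.\ \cite[Theorem 1]{du} bounds the effect of both errors on empirical risk minimization (ERM). Its proof computes the moments of the estimated gradient, expands its square term by term, and combines the result with smoothness, Lipschitz and Polyak--\L{}ojasiewicz (PL) properties of the objective. We show that most of these steps are unnecessary.

\textbf{Problem setup.} We use the model analyzed in \cite[Appendices C--E]{du}. The data form $B$ batches. Batch $i$ has an encoded state $\rho_i$ and a mean label $Y_i\in[0,1]$. Given a circuit $U(\theta)$ with $\theta\in\R^d$ and a measurement operator $0\preceq\Pi\preceq\I$, the noiseless prediction is $\hat Y_i(\theta)=\Tr(\Pi U(\theta)\rho_iU(\theta)^\dagger)$. The objective is
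\[
\cL(\theta)=f(\theta)+\frac{\lambda}{2}\|\theta\|^2,\qquad
f(\theta)=\frac1B\sum_{i=1}^B\big(\hat Y_i(\theta)-Y_i\big)^2,\qquad \lambda\ge0,
\]
and $\theta^*$ minimizes $\cL$ over the parameter range $\cC=[\pi,3\pi]^d$.

Each of the $L_Q$ circuit layers is followed by depolarization of rate $p$. Put $\tilde p=1-(1-p)^{L_Q}$. Let $\bar Y_i$ and $\bar Y_i^{\pm j}$ be the means of $K$ binary measurement outcomes of the noisy circuit at $\theta$ and at $\theta\pm\frac\pi2e_j$, all runs being independent. Training starts at $\theta^{(0)}\in\cC$ and follows
\begin{equation}\label{eq:update}
\theta^{(t+1)}=\theta^{(t)}-\frac1S\big(h+\lambda\theta^{(t)}\big),\qquad
h_j=\frac1B\sum_{i=1}^B(\bar Y_i-Y_i)\big(\bar Y_i^{+j}-\bar Y_i^{-j}\big),
\end{equation}
where $h$ is measured afresh at $\theta^{(t)}$. Here $S>0$ is a \emph{smoothness constant}, meaning that $\nabla^2\cL\preceq S\I$ on $\R^d$. The utility metrics after $T\ge1$ iterations are
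\[
R_1=\frac1T\sum_{t=0}^{T-1}\E\|\nabla\cL(\theta^{(t)})\|^2,\qquad
R_2=\E\,\cL(\theta^{(T)})-\cL(\theta^*).
\]

\textbf{Contributions.} Our main contribution is an elementary proof of the following theorem.

\begin{thm}\label{thm:main}
Let $S$ be any smoothness constant. The value $S=\frac32d+\lambda$ always qualifies.
\begin{enumerate}
\item[(i)] For every $\lambda\ge0$,
\[
R_1\le\frac{2S(1+45\lambda d)}{T}+9d\tilde p^{\,2}+\frac{9d}{4BK}.
\]
\item[(ii)] For every $\lambda\ge1/\pi$,
\[
R_2\le 8\pi^2\lambda d\,e^{-\lambda T/S}.
\]
\end{enumerate}
Part (ii) holds for every sequence of measurement outcomes, and for every $S\ge\lambda$, whether or not it is a smoothness constant. It also holds if each iterate is projected onto $\cC$.
\end{thm}

For comparison, Theorem 1 of \cite{du} abbreviates the following explicit bounds (Theorems 7 and 8 there):
\begin{align}
R_1&\le\frac{2S(1+90\lambda d)}{T(1-\tilde p)^2}
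+\frac{(2\tilde p-\tilde p^2)(2G+d)(1+10\lambda)^2}{(1-\tilde p)^2}
+\frac{6dK+8d}{(1-\tilde p)^2BK^2},\label{eq:old1}\\
R_2&\le(1+90\lambda d)\,e^{-\mu(1-\tilde p)^2T/S}
+T\,\frac{(2\tilde p-\tilde p^2)(G+2d)(1+10\lambda)^2BK^2+6dK+8d}{2SBK^2}.\label{eq:old2}
\end{align}
Here $G=d(1+3\pi\lambda)$ and $\mu=(\lambda\pi-1)^2/(1+9\pi^2\lambda d)$. Eqn.~\eqref{eq:old2} carries the hypothesis $\lambda>1/\pi$ of \cite[Lemma 2]{du}.

Theorem~\ref{thm:main} implies both bounds. Part (i) gives Eqn.~\eqref{eq:old1} term by term; for the middle term, use $2G+d\ge3d$ and $3\tilde p(1-\tilde p)^2\le1\le2-\tilde p$. Part (ii) is at most the first term of Eqn.~\eqref{eq:old2}, because $8\pi^2<90$ and $\mu\le\lambda$.

Our formulation corrects the printed one in two places, and Section~\ref{sec:scope} shows that Eqn.~\eqref{eq:old1} is false if either correction is dropped. First, the value $S=\frac32+\lambda$ given in \cite{du} bounds the entries of the Hessian, but not always its eigenvalues. Our theorem covers that value whenever it is a smoothness constant. Second, \cite{du} defines $R_1$ at the last iterate, while its proof bounds the time average used above. The informal theorem of \cite{du} takes $T\to\infty$, and in that limit we also recover the last-iterate statement for noisy gates (Proposition~\ref{prop:last}).

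\subsection{Related work}
The relevant literature falls into two groups: noisy variational circuits and classical optimization.

In the first group, Sweke et al.\ \cite{sweke} treat finite measurements as stochastic gradient descent, and Gentini et al.\ \cite{gentini} include gate noise. The closest later analysis we know is that of Jose and Simeone \cite{jose} for the variational eigensolver. They bound bias and variance separately, assume smoothness and the PL condition, and invoke a convergence theorem for stochastic gradients. Like them, we split the noisy state into an ideal part and a remainder. Hessian bounds linear in $d$ appear in \cite{liu}. All our comparisons with \cite{du} refer to its arXiv text.

In the second group, our descent step for $R_1$ is the standard one of Ghadimi and Lan \cite{ghadimi}, in the biased form given by Ajalloeian and Stich \cite{stich}. For $R_1$, our simplification lies in the error estimate fed into that step. For $R_2$, the usual route through descent and the PL condition \cite{karimi,stich,du,jose} is replaced entirely. We use the known fact that weight decay with bounded updates contracts towards an $\ell_\infty$ ball, as in the analyses of Lion \cite{chen} and AdamW \cite{xie}. Our additional ingredient is Lemma~\ref{lem:obj}(b), which converts this contraction into a risk bound.

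\section{Preliminary}
We write $\|\cdot\|$ for the Euclidean norm, $x_+=\max(x,0)$, and $\mathbf 1=(1,\dots,1)$. Only two facts about quantum circuits are needed.

\textbf{Trainable circuits.} The circuit $U(\theta)$ consists of arbitrary fixed gates and one rotation $e^{-\mathrm i\theta_jP_j/2}$ for each $j$, where $P_j$ is Hermitian and $P_j^2=\I$. This is the setting of the parameter shift rule used in \cite{du}. The rotation equals $\cos(\theta_j/2)\I-\mathrm i\sin(\theta_j/2)P_j$, so as a function of $\theta_j$ the prediction has the form $a+b\cos\theta_j+c\sin\theta_j$. It is therefore $2\pi$-periodic and obeys the shift rule \cite{mitarai,schuld}
\begin{equation}\label{eq:shift}
\partial_j\hat Y_i(\theta)=\tfrac12\big(\hat Y_i(\theta+\tfrac\pi2e_j)-\hat Y_i(\theta-\tfrac\pi2e_j)\big).
\end{equation}
Since $\hat Y_i\in[0,1]$, we get $|\partial_j\hat Y_i|\le\frac12$. Differentiating Eqn.~\eqref{eq:shift} then gives $|\partial_k\partial_j\hat Y_i|\le\frac12$.

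\textbf{Gate noise.} In dimension $D$, depolarization is the channel $\rho\mapsto(1-p)\rho+p\,\I/D$. No layer is disturbed with probability $1-\tilde p$, so the measured state is $(1-\tilde p)\gamma+\tilde p\sigma$, where $\gamma$ is the ideal state and $\sigma=\I/D$. The noisy probability $\tilde Y_i$ of outcome $1$ thus satisfies
\begin{equation}\label{eq:noise}
|\tilde Y_i(\theta)-\hat Y_i(\theta)|\le\tilde p\qquad\text{for all }\theta.
\end{equation}

\section{Utility bounds for ERM}
Theorem~\ref{thm:main} rests on one statement about the estimated gradient and one about the objective. They are proved in Appendices~\ref{app:grad} and~\ref{app:obj}.

\begin{lem}\label{lem:grad}
At every $\theta$, we have $|h_j|\le1$ for all $j$ and all outcomes, and
\[
\E\|h-\nabla f(\theta)\|^2\le\varepsilon:=9d\tilde p^{\,2}+\frac{9d}{4BK}.
\]
\end{lem}

\begin{lem}\label{lem:obj}
(a) The number $\frac32d+\lambda$ is a smoothness constant, and every smoothness constant is at least $\lambda$.

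(b) For every $\theta\in\R^d$,
\[
|f(\theta)-f(\pi\mathbf 1)|\le\frac1{2\pi}\sum_{j=1}^d|\theta_j^2-\pi^2|.
\]
\end{lem}

Appendix~\ref{app:main} deduces Theorem~\ref{thm:main} along the following lines. For $R_1$, completing a square shows that all errors enter a descent step through the single number $\varepsilon$. For $R_2$, Lemma~\ref{lem:obj}(b) says that the regularizer dominates the data term when $\lambda\ge1/\pi$. The corner $\pi\mathbf 1$ is then optimal in $\cC$, and the excess risk is at most $\lambda\sum_j(\theta_j^2-\pi^2)_+$. Each update shrinks this sum by a factor $1-\lambda/S$, whatever the measurements return.

\begin{remark}
Gate noise enters the proof only through Eqn.~\eqref{eq:noise}, which holds for any state $\sigma$. Hence Theorem~\ref{thm:main} also covers the more general channels of \cite[Remark 1]{du}, with no change. The main text of \cite{du} has an extra factor $\frac12$ in the data part of the gradient. This amounts to halving $f$ and $h$, which preserves all our estimates.
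\end{remark}

\begin{remark}
Without projection the iterates can leave $\cC$, the only set on which \cite{du} checks the PL condition, and $R_2$ can be negative. With projection, $R_2\ge0$. Our proof treats both cases at once.
\end{remark}

\section{The scope of the utility bounds}\label{sec:scope}
This section explains the form of Theorem~\ref{thm:main} and is not used in its proof. Take one qubit, $B=1$, $\rho_1=\Pi=|0\rangle\langle0|$, and rotations about the $y$-axis by angles $\pm\theta_j$ with sum $s$. Then $\hat Y_1=\cos^2(s/2)$. We use exact gradients ($p=0$, $K=\infty$). Each violation below is strict at a finite $T$, so by continuity it persists for small $p>0$ and large finite $K$.

\textbf{The value of $S$.} Let $\lambda=0$, $Y_1=\frac12$, $s=\sum_j\theta_j$ and $S=\frac32$. Then $\cL=\frac14\cos^2s$, the update is $s\mapsto s+\frac d6\sin2s$, and the right side of Eqn.~\eqref{eq:old1} is $3/T$. For $d\ge7$ there is $u\in(0,\frac\pi2)$ with $2u=\frac d6\sin2u$. Start in $\cC$ with $s\equiv\frac\pi2+u \pmod\pi$. Then $s$ alternates between $\frac\pi2\pm u$ modulo $\pi$, and $\|\nabla\cL\|^2=\frac d{16}\sin^22u>0$ at every step. So Eqn.~\eqref{eq:old1} fails with $S=\frac32+\lambda$.

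\textbf{The minimizer in $R_2$.} As in \cite{du}, $\theta^*$ is the minimizer over $\cC$. It cannot be replaced by the minimizer over $\R^d$, even in Eqn.~\eqref{eq:old2}. Let $d=2$, $\lambda=\frac12$, $Y_1=0$ and $s=\theta_1-\theta_2$. Started at $(\pi,\pi)$, the iterates stay on the diagonal, where $\cL\ge1$. However, $\cL(\frac\pi4,-\frac\pi4)=\frac14+\frac{\pi^2}{32}<0.6$.

\textbf{The last iterate.} Take the first example with $d=1$, where $S=\frac32$ is a smoothness constant. The update is continuous and fixes $\pi$ and $\frac32\pi$. For each $T$, some starting point between them therefore gives $\theta^{(T)}=\frac54\pi$. There $|\cL'|^2=\frac1{16}$, which exceeds $3/T$ for $T>48$. So Eqn.~\eqref{eq:old1} fails for the last iterate at finite $T$. Its limiting form does hold, as we prove in Appendix~\ref{app:last}.

\begin{prop}\label{prop:last}
For depolarization of rate $p>0$, any $\lambda\ge0$ and any smoothness constant $S$,
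\[
\limsup_{T\to\infty}\E\|\nabla\cL(\theta^{(T)})\|^2\le9d\tilde p^{\,2}+\frac{9d}{4BK}.
\]
\end{prop}
For $p=0$ we claim this only with $\liminf$, which follows from Theorem~\ref{thm:main}(i).

\section{Conclusion}
The stationarity bound of a noisy QNN needs only the mean squared error of the estimated gradient, and the excess risk bound needs only its range. The second fact also limits what that bound means. For $\lambda>1/\pi$ the optimum in $\cC$ does not depend on the data, so the decay of $R_2$ is due to the regularizer. Risk guarantees that reflect learning from the data require different hypotheses.

\appendix
\bigskip
\noindent Appendices~\ref{app:grad}--\ref{app:main} contain the whole proof of Theorem~\ref{thm:main}. Appendix~\ref{app:last} proves the supplementary statement about the last iterate.

\section{Proof of Lemma~\ref{lem:grad}}\label{app:grad}
\begin{proof}
On $[0,1]^3$, the function $\phi_i(a,b,c)=(a-Y_i)(b-c)$ and its three partial derivatives lie in $[-1,1]$. So $|h_j|\le1$, and $\phi_i$ is $1$-Lipschitz for the $\ell_1$ norm.

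Fix $j$. Let $\bar v_i=(\bar Y_i,\bar Y_i^{+j},\bar Y_i^{-j})$, let $\tilde v_i=\E\bar v_i$, and let $\hat v_i$ be the corresponding triple of noiseless predictions. Then $h_j=\frac1B\sum_i\phi_i(\bar v_i)$, and Eqn.~\eqref{eq:shift} gives $\partial_jf=\frac1B\sum_i\phi_i(\hat v_i)$. The entries of $\bar v_i$ are independent, so $\E\phi_i(\bar v_i)=\phi_i(\tilde v_i)$. Each entry has variance at most $1/(4K)$. The Lipschitz property and Eqn.~\eqref{eq:noise} now give
\[
|\E\phi_i(\bar v_i)-\phi_i(\hat v_i)|\le\|\tilde v_i-\hat v_i\|_1\le3\tilde p,\qquad
\operatorname{Var}\phi_i(\bar v_i)\le\E\|\bar v_i-\tilde v_i\|_1^2\le\frac9{4K}.
\]
The batches are measured independently, so $h_j$ has bias at most $3\tilde p$ and variance at most $9/(4BK)$. Add the squared bias to the variance and sum over $j$.
\end{proof}

\section{Proof of Lemma~\ref{lem:obj}}\label{app:obj}
\begin{proof}
(a) Each entry of $\nabla^2f$ is an average of terms $2\partial_j\hat Y_i\,\partial_k\hat Y_i+2(\hat Y_i-Y_i)\partial_j\partial_k\hat Y_i$, whose absolute value is at most $\frac32$. Hence $\nabla^2f\preceq\frac32d\,\I$. The periodic function $f$ attains its minimum, and at that point $\nabla^2\cL\succeq\lambda\I$.

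(b) Regard $r=|\hat Y_i-Y_i|$ as a function of one coordinate $x$, with the others fixed. By changing one coordinate at a time and averaging over $i$, it suffices to show
\[
|r(x)^2-r(\pi)^2|\le\frac{|x^2-\pi^2|}{2\pi}.
\]
Put $u=\big||x|-\pi\big|$ and $\delta=|r(x)-r(\pi)|$. Since $r$ is $\frac12$-Lipschitz and $r(-\pi)=r(\pi)$, we have $2\delta\le u$. The larger of $r(x)$ and $r(\pi)$ is at most $1$ and the smaller is at most $1-\delta$, so the left side is at most $2\delta-\delta^2$.

If $|x|\ge\pi$, then $2\delta-\delta^2\le u\le(x^2-\pi^2)/(2\pi)$. If $|x|\le\pi$, we use that $\psi(v)=v-v^2/(2\pi)$ increases on $[0,\pi]$:
\[
2\delta-\delta^2\le\psi(2\delta)\le\psi(u)=\frac{\pi^2-x^2}{2\pi}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
By Lemma~\ref{lem:obj}(a), $S=\frac32d+\lambda$ is admissible and every admissible $S$ satisfies $S\ge\lambda$.

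\subsection{The utility bound $R_1$}
\begin{proof}
Let $g=h+\lambda\theta$, so that $g-\nabla\cL(\theta)=h-\nabla f(\theta)$. Taylor's theorem gives
\[
2S\big(\cL(\theta-g/S)-\cL(\theta)\big)\le-2\langle\nabla\cL(\theta),g\rangle+\|g\|^2
=\|h-\nabla f(\theta)\|^2-\|\nabla\cL(\theta)\|^2.
\]
Set $\theta=\theta^{(t)}$, apply Lemma~\ref{lem:grad} conditionally on $\theta^{(t)}$, and take expectations:
\begin{equation}\label{eq:step}
\E\|\nabla\cL(\theta^{(t)})\|^2\le2S\big(\E\,\cL(\theta^{(t)})-\E\,\cL(\theta^{(t+1)})\big)+\varepsilon.
\end{equation}
Average over $0\le t<T$. The sum telescopes, and part (i) follows from $\cL\ge0$ and $\cL(\theta^{(0)})\le1+\frac92\pi^2\lambda d\le1+45\lambda d$.
\end{proof}

\subsection{The utility bound $R_2$}
\begin{proof}
Write $w_j=\theta_j^2-\pi^2$ and $W(\theta)=\sum_j(w_j)_+$. Since $\frac1{2\pi}\le\frac\lambda2$, Lemma~\ref{lem:obj}(b) gives, for all $\theta\in\R^d$,
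\[
\frac\lambda2\sum_j(w_j-|w_j|)\le\cL(\theta)-\cL(\pi\mathbf 1)\le\frac\lambda2\sum_j(w_j+|w_j|)=\lambda W(\theta).
\]
The left side vanishes on $\cC$, so $\cL(\theta^*)=\cL(\pi\mathbf 1)$.

With $\alpha=\lambda/S\in(0,1]$, Eqn.~\eqref{eq:update} reads
\[
\theta_j^{(t+1)}=(1-\alpha)\,\theta_j^{(t)}+\alpha\,(-h_j/\lambda),\qquad\text{where }|h_j/\lambda|\le\pi.
\]
The function $x\mapsto(x^2-\pi^2)_+$ is convex and vanishes on $[-\pi,\pi]$, so $W(\theta^{(t+1)})\le(1-\alpha)W(\theta^{(t)})$. Projecting a coordinate onto $[\pi,3\pi]$ cannot increase this function, so the same holds with projection. Since $W(\theta^{(0)})\le8\pi^2d$,
\[
\cL(\theta^{(T)})-\cL(\theta^*)\le8\pi^2\lambda d\,(1-\alpha)^T\le8\pi^2\lambda d\,e^{-\lambda T/S}.\qedhere
\]
\end{proof}

\section{Proof of Proposition~\ref{prop:last}}\label{app:last}
We use two classical Markov chain arguments: binomial smoothing for lazy chains, and the Doeblin--Fortet argument for random contractions (see \cite{norman}). Both are given in full.

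\begin{proof}
By Eqn.~\eqref{eq:step}, it suffices to show that $\E\,\cL(\theta^{(t)})-\E\,\cL(\theta^{(t+1)})\to0$. Put $a=1-\lambda/S\in[0,1]$. The iterates form a Markov chain with transition operator
\[
(Pu)(\theta)=\sum_vq_v(\theta)\,u(a\theta-v/S),\qquad q_v(\theta)=\Pr(h=v\mid\theta).
\]
The sum is finite, and each $q_v$ is a trigonometric polynomial, hence Lipschitz. One of the two outcomes has probability at least $\frac12$ in the state $\I/D$, and so at least $\tilde p/2$ in every run. If all runs return it, then $h=0$. Therefore $q_0\ge\beta:=(\tilde p/2)^{BK(2d+1)}\in(0,1)$.

\emph{The case $\lambda=0$.} Here $a=1$ and $0\le\cL\le1$. Write $P=\beta\,\mathrm{Id}+(1-\beta)Q$ with $Q$ a Markov operator. Then $P^t=\sum_kb_t(k)Q^k$, where $b_t$ is the binomial distribution with parameters $t$ and $1-\beta$. Since $b_t$ is unimodal,
\[
\|P^{t+1}\cL-P^t\cL\|_\infty\le(1-\beta)\sum_k|b_t(k-1)-b_t(k)|\le2\max_kb_t(k)\to0.
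\]

\emph{The case $\lambda>0$.} Here $a<1$, and every update maps the cube $X=\{\|\theta\|_\infty\le\max(3\pi,1/\lambda)\}$ into itself. Consider $u_t=P^t\cL$ on $X$. The intervals $[\min u_t,\max u_t]$ are nested, so their lengths $\omega_t$ decrease to some $\omega\ge0$. The formula for $P$ gives
\[
\operatorname{Lip}(u_{t+1})\le a\operatorname{Lip}(u_t)+\Big(\max_X\cL\Big)\sum_v\operatorname{Lip}(q_v),
\]
so all $u_t$ have a common Lipschitz constant $\Lambda$. In $m$ steps the chain moves from $\theta$ to $a^m\theta$ with probability at least $\beta^m$. Thus $u_{t+m}(\theta)$ equals $\beta^mu_t(a^m\theta)$ plus $1-\beta^m$ times an average of values of $u_t$, and
\[
\omega_{t+m}\le\beta^m\Lambda a^m\operatorname{diam}X+(1-\beta^m)\,\omega_t.
\]
Letting $t\to\infty$ gives $\omega\le\Lambda a^m\operatorname{diam}X$ for every $m\ge1$, so $\omega=0$. Hence $\E\,\cL(\theta^{(t)})=u_t(\theta^{(0)})$ converges.
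\end{proof}

\end{document}
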